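# Hidden from the Hat Values: Query Lower Bounds for Robust Regression on the Capped Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Trimmed Squares (LTS) can be written as a concave minimisation over a capped simplex of observation weights. Thormann, Vuong, Zemkoho and Nguyen (2026) propose to solve it robustly from a single start by preconditioning the gradient with hat values. We determine how far this approach can be improved for $n\ge 2p$ observations and $p$ coefficients. First, from an interior start, two outliers break their algorithm at every dataset in general position. We then consider all adaptive, randomised methods that choose $T\ge n$ feasible weight vectors and receive residuals and leverages with worst-case relative error $\tau$. For fixed $0<\tau\le1/4$ and every dataset in general position, the best such method withstands of the order of $\min\{n,\ n/p+\log T\}$ outliers. For Gaussian data with $\log n\ll p\ll n/\log n$, small fixed $\tau$ and polynomially many fits, the optimal breakdown point is $(1+o(1))/p$. Finally, for arbitrarily small $\tau>0$ and $n=O(p)$, withstanding a constant share of outliers on all designs in general position requires $\Omega(p)$ fits, even if elemental starts are allowed. None of the bounds needs a complexity assumption.

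**Keywords**: Least Trimmed Squares; Breakdown Point; Hat Values; Query Complexity; Difference of Convex Functions Programming

**Mathematics Subject Classification (2020)**: 62F35; 62J20; 68Q17; 90C26

## 1. Introduction

"Can we reconcile computational efficiency and robustness in unsupervised learning?" [Hardt and Moitra (2013, Section 1)]. In regression, the usual practical answer is to fit, inspect the diagnostics, reweight and fit again. A single round of diagnostics is easily misled. It is less clear what many adaptively chosen rounds can achieve, and this paper studies that question.

The introduction has three subsections. We first recall the algorithm that motivates our work. Afterwards, we review the known limitations of regression diagnostics, and we close with a summary of our results.

### 1.1. Least Trimmed Squares from a Single Starting Point

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$. The LTS estimator minimises the sum of the $h$ smallest squared residuals [cf. Rousseeuw (1984)]. Equivalently, it minimises the concave function
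$$f(z):=\min_\beta\sum_{i=1}^n z_i(y_i-x_i^\top\beta)^2\quad\text{over}\quad\Delta_h:=\Big\{z\in[0,1]^n:\sum_i z_i=h\Big\}.$$
With $Z:=\operatorname{diag}(z)$, the weighted fit, its residuals and its leverages are
$$\beta(z):=(X^\top ZX)^{-1}X^\top Zy,\qquad r:=y-X\beta(z),\qquad \ell_i:=x_i^\top(X^\top ZX)^{-1}x_i.$$
The gradient of $f$ has entries $r_i^2$. The hat values are $z_i\ell_i$, and they sum to $p$.

The standard heuristic, Fast-LTS, starts from 500 *elemental* fits, which are exact fits through $p$ random observations [cf. Rousseeuw and Van Driessen (2006)]. Thormann et al. (2026, Algorithm 2) use one run of a preconditioned successive Boosted Difference of Convex Functions Algorithm (sBDCA) instead. Its iterations have the form
$$g_i=\varphi_t(z_{t,i}\ell_i)\,r_i^2,\qquad \tilde z_t=P_{\Delta_h}(z_t-\eta_tg),\qquad z_{t+1}=\tilde z_t+\alpha_t(\tilde z_t-z_t)\in\Delta_h,\tag{1}$$
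where $P_{\Delta_h}$ is the Euclidean projection, $\eta_t>0$, $\alpha_t\ge0$ and $\varphi_t(s)=(1-s)^{-\theta_t}$ with $0\le\theta_t\le\theta_0$. The authors report robust fits with an iteration count that does not grow with $p$. They name other preconditioners and other difference of convex (DC) decompositions as directions for improvement.

### 1.2. Known Limits of Residuals and Hat Values

It is classical that clustered leverage points mask each other [cf. Rousseeuw and van Zomeren (1990); Rocke and Woodruff (1996)]. Breakdown points that vanish with the dimension are known for M-estimators and for particular deletion and trimming rules [cf. Maronna (1976); Maronna et al. (1979); Donoho and Gasko (1992)]. Hawkins and Olive (2002) established negative results for resampling with concentration steps. Each of these results concerns a specified procedure.

A second line of work studies computational barriers. Exact LTS is NP-hard [cf. Bernholt (2006)]. Hardt and Moitra (2013) give a subspace recovery algorithm which, for noiseless regression, tolerates an outlier share below $1/(p+1)$. They complement it with a hardness result based on the Small Set Expansion conjecture. Recent statistical query and low-degree bounds concern the sample size that efficient robust regression needs [cf. Diakonikolas et al. (2025); Adil et al. (2026)]. We know of no earlier bound for methods that receive a diagnostic for every observation and use it in an arbitrary, adaptive way.

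### 1.3. Paper Contributions & Outline

We count weighted fits and leave all other computation free. Throughout, $n\ge2p$, the clean design is in general position, and $h=\lceil(n+p+1)/2\rceil$. Our results are as follows.

1. In exact arithmetic and from an interior start, two outliers break the iteration (1) for all step sizes and iteration counts (Proposition 3.1).
2. Suppose that a method queries $T\ge n$ points of $\Delta_h$ and must cope with relative errors $0<\tau\le1/4$ in the diagnostics. Then it withstands only $O(\tau^{-1}(n/p+\log T))$ outliers, at every clean dataset. For fixed $\tau$, this order is attained until it reaches $n$ (Theorem 3.2).
3. In the same model, the threshold for Gaussian data is $(1+o(1))\,n/p$, provided that $\log n\ll p\ll n/\log n$, $\tau$ is a small constant and $T\ge n$ is polynomial in $n$ (Theorem 3.3).
4. For every $\tau>0$, withstanding $\varepsilon n$ outliers at all clean datasets requires $\Omega(\varepsilon p/\log(n/p))$ fits, even with elemental starts (Theorem 4.2).

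The high-dimensional experiments of Thormann et al. (2026) have $2p\le n\le10p$. In this regime, the second result limits polynomially many fits of fixed accuracy to $O(\log n)$ outliers, whichever preconditioner is built from the diagnostics.

Section 2 introduces the model and three lemmas. Section 3 proves the first three results, and Section 4 proves the fourth. Section 5 concludes. The probability inequalities (A1)–(A5) that we use are stated in Appendix A.

## 2. Least Trimmed Squares as a Query Problem

In this section, we formalise which information a method may use. We assume that $p\ge2$ and $n\ge\max\{2p,20\}$, so that
$$h-p>n/4\qquad\text{and}\qquad n-h\ge n/5.$$
A *clean dataset* is one in which any $p$ rows of $X$ are linearly independent. A *contaminated dataset* arises from it by replacing at most $k\le n/5$ observations. The index set of these outliers is denoted by $S$.

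For $z\in\Delta_h$, we call row $i$ *heavy* if $z_i\ge1/n$. The other rows carry a total weight below one, so at least $h$ rows are heavy. At least $h-k\ge p$ of them are unchanged, and hence $X^\top ZX$ is nonsingular. We write $\|v\|_z^2:=\sum_iz_iv_i^2$ and $\lambda_i:=\ell_i+p/n$.

**Definition 2.1 (Accurate Answer).** A pair $(\hat r,\hat\ell)\in\mathbb R^n\times\mathbb R^n$ is a *$\tau$-accurate answer* at $z$ if, for all $i$,
$$\|\hat r-r\|_z^2\le\tau f(z),\qquad(\hat r_i-r_i)^2\le\tau f(z)\lambda_i,\qquad|\hat\ell_i-\ell_i|\le\tau\lambda_i.\tag{2}$$
A *$\tau$-accurate oracle* assigns such an answer to every $z\in\Delta_h$.

Suppose that $\hat r$ is the residual vector of an inexact solution with $\|\hat r\|_z^2\le(1+\tau)f(z)$. Then the first two conditions hold by Pythagoras' theorem and the Cauchy–Schwarz inequality. Relative errors of this kind are the standard guarantees for approximate least squares and approximate leverages [cf. Woodruff (2014)].

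**Definition 2.2 (Diagnostic Method).** A *diagnostic method* is a randomised algorithm that accesses the data only through at most $T$ adaptive oracle queries and returns some $z_{\rm out}\in\Delta_h$. It *withstands $k$ outliers* at a clean dataset and accuracy $\tau$ if there is an $M<\infty$ such that
$$\mathbb P\big(\|\beta(z_{\rm out})\|\le M\big)\ge3/4$$
for every contaminated dataset and every $\tau$-accurate oracle.

This is the breakdown criterion of Donoho and Huber (1983), with an adversary who does not see the random seed. The class contains (1) with central or Dirichlet starts, restarts, and preconditioners computed from the whole history of diagnostics. It also contains any DC scheme that uses only these diagnostics at feasible points, with each evaluation counted. It excludes methods that inspect the raw covariates or evaluate residuals at a freely chosen $\beta$.

The first lemma is the simulation argument of statistical query theory [cf. Kearns (1998); Feldman et al. (2017)].

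**Lemma 2.3 (Reference Answers).** Let $\mathcal D$ be a random dataset, and fix a reference answer for every query. Suppose that, for each fixed $z$, with probability at least $1-\delta$ the reference answer is $\tau$-accurate for $\mathcal D$ and $\|\beta(z)\|>M$. Then there are $\tau$-accurate oracles under which every diagnostic method has $\|\beta(z_{\rm out})\|>M$ with probability at least $1-(T+1)\delta$.

*Proof.* Let the oracle return the reference answer when it is $\tau$-accurate, and the exact answer otherwise. Fix the seed and run the method on the reference answers. This produces at most $T$ queries and one output, none of which depends on $\mathcal D$. With probability at least $1-(T+1)\delta$, the stated event holds at all of them. The true run then coincides with the reference run. ∎

The second lemma underlies the positive results. For $f(z)>0$, let
$$a_i:=\ell_i+r_i^2/f(z),$$
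which is the leverage of row $i$ in the augmented matrix $[X,y]$. Let $F$ be the least squares residual sum of the clean dataset.

**Lemma 2.4 (Bounded Fits).** The following statements hold for every contaminated dataset.

(i) If $f(z)>0$ and $\sum_{i\in S}z_ia_i\le1-\delta$ with $\delta>0$, then $f(z)\le F/\delta$.

(ii) If $f(z)\le F'$, then $\|\beta(z)\|$ is bounded in terms of $F'$ and the clean dataset alone.

*Proof.* (i) Let $e$ be the residual vector of the clean least squares coefficients on the contaminated data. Then $e=r+Xd$ for some $d$, and $\|e\|_z^2=f(z)+\|Xd\|_z^2$. The Cauchy–Schwarz inequality gives $e_i^2\le a_i\|e\|_z^2$. Summing separately over unchanged rows and outliers yields $\|e\|_z^2\le F+(1-\delta)\|e\|_z^2$. Therefore $f(z)\le\|e\|_z^2\le F/\delta$.

(ii) There are $p$ unchanged heavy rows, and each has $|r_i|\le\sqrt{nF'}$. They form one of finitely many nonsingular submatrices of the clean design. ∎

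The third lemma shows that distant leverage points act as an added regressor. Write $X=[X',v]$, where $v$ is the last column and any intercept belongs to $X'$. For $K,L>0$ and $\sigma\in\mathbb R^n$, consider the dataset
$$\big([X',\,v+L\sigma],\ \ y+KL\sigma\big).\tag{3}$$
It differs from $(X,y)$ only on the support of $\sigma$. Put $y^\circ:=y-Kv$, and call the regression of $y^\circ$ on $[X',\sigma]$ the *limit regression*.

**Lemma 2.5 (Distant Leverage Points).** Let $\mathcal Z\subseteq\Delta_h$ be a compact set on which the weighted Gram matrix of $[X',\sigma]$ is nonsingular. As $L\to\infty$, uniformly on $\mathcal Z$, the quantities $r,\ell,f$ of (3) converge to those of the limit regression, and $\beta_p(z)\to K$.

Suppose also that $\tau>0$ and that the limit regression has $f>0$ on $\mathcal Z$. Then, for large $L$, each of its $\tau/2$-accurate answers on $\mathcal Z$ is $\tau$-accurate for (3).

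*Proof.* With $u:=\sigma+v/L$, the last column in (3) is $Lu$ and the response is $y^\circ+KLu$. Hence (3) has the same residuals and leverages as the regression of $y^\circ$ on $[X',u]$. If $\gamma$ is the coefficient of $u$, then $\beta_p=K+\gamma/L$. These quantities are continuous in $(z,1/L)$ near the compact set $\mathcal Z\times\{0\}$. The last claim follows because $f$ and $\lambda_i$ are bounded away from zero. ∎

If $(X,y)$ is clean, each $p\times p$ minor of $[X',y^\circ]$ is a non-constant affine function of $K$. We always take $K$ so large that all these minors are nonzero.

## 3. Breakdown of Diagnostic Methods

After setting up the model, this section derives the limits of methods on the capped simplex. The first subsection treats the iteration (1). The second treats all diagnostic methods, and the third identifies the sharp constant for Gaussian data.

### 3.1. Two Outliers against the Preconditioned sBDCA

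The preconditioner in (1) multiplies the squared residual. Two identical outliers keep their hat values away from one while their residuals tend to zero, so the product tends to zero as well.

**Proposition 3.1.** Let $\varphi_t:[0,1)\to[1,\infty)$ be bounded on each compact subinterval, uniformly in $t$. Fix a clean dataset, $\zeta>0$ and $M>0$. Then observations 1 and 2 can be replaced so that every run of (1) with $z_{0,1},z_{0,2}\ge\zeta$ satisfies $\|\beta(z_t)\|>M$ for all $t$.

*Proof.* Overwrite observation 2 by a copy of observation 1. Then apply (3) with $\sigma=(1,1,0,\dots,0)^\top$ and a large $K>M+1$. Let $\mathcal Z:=\{z\in\Delta_h:z_1,z_2\ge\zeta\}$. Lemma 2.5 applies on $\mathcal Z$, since $z_1>0$ and at least $p$ unchanged rows are heavy.

In the limit regression, $r_1=r_2$ and $z_1r_1+z_2r_2=0$, so both residuals vanish. The other residuals have the form $y_i^\circ-x_i'^\top b$. Any $p$ unchanged rows of $[X',y^\circ]$ are linearly independent. Hence there is a $c>0$, independent of $b$, such that at most $p-1$ of these residuals have a square below $2c$.

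For finite $L$, the two outliers have the same row, so $(z_1+z_2)\ell_1\le1$. Their hat values are thus at most $1/(1+\zeta)$. The other hat values are below one because $h-3\ge p$. For large $L$ and all $z\in\mathcal Z$, we obtain:

- $g_1,g_2\le g_*:=c/(4n)$;
- all but at most $p+1$ indices are *large*, meaning that $g_i\ge c$;
- $\beta_p(z)>M$.

It remains to show that the iterates stay in $\mathcal Z$. The projection clips $z_i-\eta(g_i-\mu)$ to $[0,1]$ for some $\mu\in\mathbb R$. Suppose that it lowers $z_1$ or $z_2$. Then $\mu<g_*$, so every large index loses at least $z_i\min\{1,\eta c/2\}$.

If $\eta c/2\ge1$, at most $p+1<h$ positive weights remain, which is impossible. Otherwise, the total loss is at least $(h-p-1)\eta c/2\ge\eta c/2$, whereas the total gain is at most $(p+1)\eta g_*\le\eta c/4$. This is also impossible. Thus the projection lowers neither weight, and neither does the extrapolation. ∎

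A data-independent interior start, such as a Dirichlet start, satisfies the hypothesis with probability tending to one as $\zeta\to0$. The breakdown point of the algorithm is then at most $2/n$.

### 3.2. The Optimal Order for an Arbitrary Dataset

The previous weakness can be repaired by adding leverage and residual instead of multiplying them. Algorithm 1 does so. It adapts the familiar filtering technique [cf. Dunagan and Vempala (2004); Diakonikolas and Kane (2023)], and its role here is to show that our lower bound is tight.

**Algorithm 1: Leverage Filter**

1. Set $w\leftarrow(1,\dots,1)$.
2. While $\sum_iw_i\ge h$:
   - Query $z=hw/\sum_iw_i$ and set $\hat f:=\|\hat r\|_z^2$. Leave the loop if $\hat f=0$.
   - Compute the scores $s_i:=\hat\ell_i+p/n+\hat r_i^2/\hat f$.
   - Set $w_i\leftarrow w_i\big(1-s_i/\max\{s_j:w_j>0\}\big)$ for all $i$.
3. Return the queried $z$ with the smallest $\hat f$.

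**Theorem 3.2 (Optimal Number of Outliers).** There are absolute constants $c,C>0$ such that the following statements hold at every clean dataset.

(i) Let $0<\tau\le1$ and $64n/(\tau p)\le k\le n/5$. Every diagnostic method that withstands $k$ outliers satisfies
$$T+1\ge\frac{e^{c\tau k}}{4n}.$$
This holds even if the method is designed with full knowledge of the clean dataset.

(ii) Let $\tau\le1/4$. Algorithm 1 withstands $k\le n/(150p)$ outliers with at most $n$ queries. Querying $2\cdot10^k$ random vertices of $\Delta_h$ and returning the one with the smallest $\hat f$ withstands $k\le n/10$ outliers.

(iii) For $0<\tau\le1/4$ and $T\ge n$, the largest number $k^*\le n/5$ of outliers that a diagnostic method can withstand satisfies
$$\Big\lfloor c\min\Big\{n,\ \frac np+\log T\Big\}\Big\rfloor\le k^*\le\frac C\tau\Big(\frac np+\log T\Big).$$

*Proof.* (i) Fix $M$ and a large $K>M+1$. Choose a uniformly random $k$-set $S$. Let $\sigma$ have independent uniform signs on $S$ and zeros elsewhere, and contaminate the data by (3). In the limit, this plants a sparse vector in the column space, as in the problem studied by Demanet and Hand (2014).

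The reference answer consists of the residuals $r^\circ$ and leverages $\ell^\circ$ of the weighted regression of $y^\circ$ on $X'$ alone. It does not depend on $\sigma$ or $L$. By the choice of $K$, we have $f^\circ:=\|r^\circ\|_z^2>0$ on $\Delta_h$.

Fix $z$, and let $\ell^\circ_{ij}:=x_i'^\top(X'^\top ZX')^{-1}x_j'$. Regressing $\sigma$ on $X'$ leaves the residuals
$$\tilde\sigma_i=\sigma_i-\sum_j\ell_{ij}^\circ z_j\sigma_j.$$
Put $W:=\|\tilde\sigma\|_z^2$ and $J:=\sum_jz_jr_j^\circ\sigma_j$. If $W>0$, orthogonalising the added column shows that the limit regression has
$$r=r^\circ-\frac JW\tilde\sigma,\qquad f=f^\circ-\frac{J^2}W,\qquad\ell_i=\ell_i^\circ+\frac{\tilde\sigma_i^2}W.\tag{4}$$
We call $(z,\sigma)$ *good* if
$$W\ge\frac k{16},\qquad J^2\le\frac{\tau k}{64}f^\circ,\qquad(\sigma_i-\tilde\sigma_i)^2\le\frac{\tau k}{64}\ell_i^\circ\quad\text{for all }i.\tag{5}$$

*Good pairs are likely.* We have $W=\sigma^\top N\sigma$ with $N:=Z-ZX'(X'^\top ZX')^{-1}X'^\top Z$. This matrix satisfies $0\preceq N\preceq I$ and
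$$\operatorname{tr}N=h-\sum_iz_i^2\ell_i^\circ\ge h-(p-1)\ge n/4.$$
By (A1), $\sum_{i\in S}N_{ii}\ge k/8$ except with probability $e^{-k/32}$. Given such an $S$, (A2) yields $W\ge k/16$ except with probability $2e^{-c_0k/8}$.

Given $S$, the other quantities in (5) are linear forms in independent signs. Their coefficients satisfy
$$\sum_j(z_jr_j^\circ)^2\le f^\circ,\qquad\sum_j(\ell_{ij}^\circ z_j)^2\le\sum_jz_j(\ell_{ij}^\circ)^2=\ell_i^\circ.$$
By (A3), each of these $n+1$ conditions fails with probability at most $2e^{-\tau k/128}$. Altogether, $(z,\sigma)$ is good except with probability $\delta:=3ne^{-c\tau k}$.

*Good pairs hide the outliers.* By (5), $J^2/W\le\tau f^\circ/4$. Then (4) gives $f\ge3f^\circ/4>0$ and
$$\|r^\circ-r\|_z^2=\frac{J^2}W\le\frac\tau3f,\qquad(r_i^\circ-r_i)^2=\frac{J^2}W\cdot\frac{\tilde\sigma_i^2}W\le\frac\tau3f\,\ell_i.$$
Since $\tilde\sigma_i^2\le2+2(\sigma_i-\tilde\sigma_i)^2$ and $k\ge64n/(\tau p)$, we also have
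$$0\le\ell_i-\ell_i^\circ\le\frac{32}k+\frac\tau2\ell_i^\circ\le\frac\tau2\lambda_i.$$
The reference answer is therefore $\tau/2$-accurate for the limit regression.

For each of the finitely many $\sigma$, the good $z$ form a compact set. By Lemma 2.5, one large $L$ makes the reference answer $\tau$-accurate, with $\beta_p(z)>M$, at all good pairs. As $M$ was arbitrary, Lemma 2.3 shows that withstanding $k$ outliers requires $(T+1)\delta\ge3/4$.

(ii) For $\tau\le1/4$, the conditions (2) imply
$$\tfrac14f\le\hat f\le\tfrac94f,\qquad\tfrac34\lambda_i\le\hat\ell_i+\tfrac pn\le\tfrac54\lambda_i,\qquad r_i^2\le2\hat r_i^2+\tfrac12f\lambda_i.$$
If $f>0$, it follows that $s_i>0$, $a_i\le5s_i$ and $\sum_iz_is_i\le\frac52p+1\le3p$. Each pass of Algorithm 1 sets a further weight to zero, so there are at most $n$ queries.

Suppose that every queried $z$ has $f(z)>2F$. By Lemma 2.4(i), $\sum_{i\in S}z_ia_i>1/2$ in every pass, and hence $\sum_{i\in S}z_is_i>1/10$. The weight removed from row $i$ is proportional to $z_is_i$. The outliers therefore bear at least a share $1/(30p)$ of each removal. They can lose at most $k$ in total, so the total removal is at most $30pk\le n-h$. Then the loop never ends, which is a contradiction. Consequently $f(z_{\rm out})\le18F$, and Lemma 2.4(ii) applies.

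For $k\le n/10$, a random vertex avoids $S$ with probability at least $((n-h-k)/n)^k\ge10^{-k}$. Thus one of $2\cdot10^k$ independent vertices avoids $S$ with probability at least $1-e^{-2}>3/4$. In that case $f(z_{\rm out})\le9F$, and Lemma 2.4(ii) applies again.

(iii) This follows from (i) and (ii) after adjusting the constants. ∎

The reference residuals in this proof are the exact residuals, on the contaminated data, of a coefficient vector with last entry $K$. Part (i) therefore also holds for an oracle that must report an actual $(1+\tau)$-optimal fit. For $n=O(p)$ and a constant share of outliers, the bound is superpolynomial whenever $\tau\gg(\log n)/n$.

### 3.3. A Sharp Threshold for Gaussian Data

The factor $1/\tau$ in front of $n/p$ arises because the outliers gain leverage. For Gaussian data, the adversary can offset this gain exactly. The construction uses the classical observation that a mass of about $1/p$ can supply a missing direction of a scatter matrix [cf. Maronna (1976); Rocke and Woodruff (1996)].

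**Theorem 3.3 (Gaussian Threshold).** Let the clean data be independent, with $x_i\sim\mathcal N(0,I_p)$ and $y_i=x_i^\top\beta+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,1)$ is independent of $x_i$. Let $n\to\infty$ with $\log n=o(p)$ and $p=o(n)$, and fix $\kappa\in(0,1)$.

(i) Suppose that $0<\tau\le1$ and $\log(pT)=o(\tau^2n/p)$. For every diagnostic method chosen independently of the data, the probability that it withstands $\lceil(1+\kappa)n/p\rceil$ outliers tends to zero.

(ii) There is a $\tau_0(\kappa)>0$ such that, for $\tau\le\tau_0(\kappa)$, a deterministic diagnostic method with $k+1$ queries withstands $k=\lfloor(1-\kappa)n/p\rfloor$ outliers with probability tending to one.

*Proof.* Subtracting $X\beta$ from the responses leaves all diagnostics unchanged, so we take $\beta=0$.

(i) Let $R_i:=\|x_i'\|$. Put each index into $S$ independently with probability $1/p$. For $i\in S$, replace $x_i'$ by zero and let $\sigma_i=\pm R_i$ with a uniform sign. Set $\sigma_i=0$ otherwise, and apply (3) with $K>M+1$.

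Condition on all $R_i$, $v_i$ and $y_i$. With probability tending to one, $p/2\le R_i^2\le2p$ and $y_i^\circ\ne0$ for all $i$, which we now assume. The rows $u_i$ of the limit design are conditionally independent. With probability $(p-1)/p$, the row $u_i$ is uniform on the sphere of radius $R_i$ in the first $p-1$ coordinates. Otherwise it equals $\pm R_ie_p$. Hence
$$\|u_i\|=R_i,\qquad\mathbb Eu_i=0,\qquad\mathbb Eu_iu_i^\top=\frac{R_i^2}pI_p.$$

For $z\in\Delta_h$, let $\mu:=\sum_iz_iR_i^2/p\ge n/4$ and $f^\circ:=\|y^\circ\|_z^2>0$. We use the reference answer $\hat r=y^\circ$ and $\hat\ell_i=R_i^2/\mu$. Put $\Gamma:=\sum_iz_iu_iu_i^\top$ and $b:=\sum_iz_iy_i^\circ u_i$. By (A4) and (A3), the inequalities
$$\|\Gamma-\mu I_p\|\le\frac{\tau\mu}2,\qquad\|b\|^2\le\frac{\tau\mu f^\circ}8\tag{6}$$
both hold except with probability
$$2pe^{-\tau^2n/(96p)}+2e^{-\tau n/(128p)}\le\delta:=4pe^{-\tau^2n/(128p)}.$$

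Under (6), the limit regression has $|\hat\ell_i-\ell_i|\le\tau\ell_i/2$ and
$$\|y^\circ-r\|_z^2=f^\circ-f=b^\top\Gamma^{-1}b\le\tau f^\circ/4\le\tau f/3.$$
The Cauchy–Schwarz inequality then gives $(y_i^\circ-r_i)^2\le\tau f\ell_i/3$. So the reference answer is $\tau/2$-accurate. For each realisation, choose $L$ by Lemma 2.5 for the compact set of all $z$ satisfying (6).

We have $\mathbb P(|S|>(1+\kappa)n/p)\to0$ and $(T+1)\delta\to0$. By Lemma 2.3, outside an event of probability $\delta_n\to0$, the contamination is admissible and $\|\beta(z_{\rm out})\|>M$. The bound $\delta_n$ does not depend on $M$. The clean datasets at which the method withstands with bound $M$ therefore have probability at most $4\delta_n/3$. Letting $M\to\infty$ proves the claim.

(ii) Start with $I=\{1,\dots,n\}$. Query the uniform weights $z=(h/|I|)\mathbf 1_I$, and delete from $I$ the index with the largest score $s_i$ of Algorithm 1. Stop after $k+1$ queries, or earlier if $\hat f=0$. Return the query with the smallest $\hat f$. By (2), the scores satisfy $s_i=(1+O(\sqrt\tau))(a_i+p/n)$.

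The clean matrix $[X,y]$ is standard Gaussian. With probability tending to one, all its rows have squared norm at most $(1+o(1))p$. Moreover, every set of $n-k$ rows has Gram matrix at least $(1-o(1))nI_{p+1}$. The latter follows from (A5) and a union bound over $\binom nk=e^{o(n)}$ sets. As long as only outliers have been deleted, every unchanged row thus has
$$z_ia_i\le(1+o(1))\,p/n.$$

If $\sum_{i\in S}z_ia_i>1-\kappa/2$, then some outlier has $z_ia_i>(1-\kappa/2)/k\ge(1+\kappa/2)p/n$. For small $\tau$ and large $n$, the largest score in $I$ then belongs to an outlier. This can happen at most $k$ times. Hence some query has $\sum_{i\in S}z_ia_i\le1-\kappa/2$. By Lemma 2.4, $f(z_{\rm out})\le18F/\kappa$ and the fit is bounded. ∎

The restriction to $\Delta_h$ matters here. With $5n/p$ outliers, a random $p$-subset avoids all of them with probability tending to $e^{-5}$. One of 500 such subsets does so with limiting probability above $0.96$. In this regime, the elemental starts of Fast-LTS provide a protection that no diagnostic method with polynomially many queries can match, at fixed $\tau$ and for $p\ll n/\log n$.

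## 4. High Accuracy and Elemental Starts

The lower bounds of Theorems 3.2 and 3.3 weaken as $\tau\to0$. At machine precision, they say nothing about realistic sample sizes. In this section, we first show that some weakening is unavoidable. Afterwards, we prove a bound that does not depend on $\tau>0$.

**Proposition 4.1.** With exact answers and unlimited computation, $p+1$ random queries suffice almost surely to find a global minimiser of $f$.

*Proof.* Let $\mathcal A$ be the affine hull of $\{r(z):z\in\Delta_h\}$, which has dimension at most $p$. Since $r$ is a rational function of $z$, the preimage of a proper affine subspace of $\mathcal A$ has measure zero in $\Delta_h$. Thus $p+1$ uniform queries determine $\mathcal A$ almost surely. Every vector in $\mathcal A$ has the form $y-X\beta$, and an optimal LTS residual vector is among them. Minimise the sum of the $h$ smallest squared entries over $\mathcal A$, and return the corresponding indices. ∎

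We now also admit *elemental queries*. Such a query names $p$ observations. Its answer lists all residuals of the exact fit through them, each with relative error at most $\tau$. Lemma 2.3 extends with the same proof, where only accuracy is required at an elemental query.

**Theorem 4.2 (Arbitrary Positive Accuracy).** Let $\tau>0$ and $1\le k\le n/5$. Suppose that a diagnostic method, which may also use elemental queries, withstands $k$ outliers at every clean dataset. Then
$$T+1\ge\frac{kp}{4n\log(4en/p)}.$$
This holds even if only responses may be replaced.

*Proof.* We construct $m:=\lfloor p/2\rfloor$ candidate outlier sets such that each query can test only a few of them.

*Step 1: The candidates.* Let $s:=\lceil p/2\rceil$ and $q:=(n/k)\log(4en/p)$. There are $k$-sets $S_1,\dots,S_m$ such that any family of more than $q$ of them leaves fewer than $s$ rows uncovered. To see this, choose the sets independently and uniformly. A fixed family of more than $q$ sets misses a fixed $s$-set with probability below $e^{-skq/n}=(4en/p)^{-s}$. There are at most $2^m\binom ns\le(4en/p)^s$ such pairs.

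Let $U\in\mathbb R^{n\times p}$ have column $j$ supported on $S_j$ for $j\le m$, and zero columns otherwise. Choose the nonzero entries of $U$ and all entries of $V\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ algebraically independent over $\mathbb Q$. Writing $V_j$ for column $j$ of $V$, define
$$X:=V+LU,\qquad X^{(j)}:=X+(y-V_j)e_j^\top\quad(j\le m).$$
Each $p\times p$ minor of $X^{(j)}$ is a polynomial in $L$ with nonzero constant term. Hence $(X^{(j)},X^{(j)}e_j)$ is clean for large $L$. Since $X^{(j)}e_j=y+LU_j$, the dataset $(X^{(j)},y)$ differs from it only in the responses on $S_j$. The reference answers are the exact answers for $(X,y)$.

*Step 2: A query tests at most $q$ candidates.* We say that a row set $R$ *pins* $j$ if $e_j^\top$ lies in the row space of the submatrix $U[R]$. Let $|R|\ge p$, and let $J$ be the set of $j\le m$ that $R$ does not pin. Pinned coordinates vanish on $\ker U[R]$. Therefore, for every $j\in J$, some vector in $\ker U[R,J]$ has a nonzero $j$-th coordinate.

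Suppose that a nonzero row of $U[R,J]$ lies in the span of the other rows. The kernel then has a basis over the field generated by the entries of those other rows. One basis vector is nonzero at a position where the given row is nonzero. Orthogonality to this vector contradicts algebraic independence.

So the nonzero rows of $U[R,J]$ are linearly independent, and there are at most $m$ of them. At least $p-m=s$ rows thus lie outside $\bigcup_{j\in J}S_j$. By Step 1, $|J|\le q$.

*Step 3: Determinants.* Let $A:=[X,y]$, and let $R$ pin $j$. Consider the square matrix $X[R]$ if $|R|=p$, or $A[R]$ if $|R|=p+1$. By algebraic independence, its determinant has degree exactly $\nu:=\operatorname{rank}U[R]$ in $L$. Deleting column $j$ lowers the rank of $U[R]$, so all cofactors along that column have degree at most $\nu-1$. This has two consequences.

First, replacing $X$ by $X^{(j)}$ multiplies the determinant by $1+O(1/L)$. The residual of row $i\notin R$ under the elemental fit through $R$ is $\pm\det A[R\cup\{i\}]/\det X[R]$, and $R\cup\{i\}$ also pins $j$. For large $L$, the reference answer to an elemental query that pins $j$ is therefore accurate for $(X^{(j)},y)$.

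Second, suppose that the heavy rows of $z\in\Delta_h$ pin $j$. Choose $p+1$ of them that still pin $j$. Cramer's rule gives a vector $w$, supported on these rows, with
$$w^\top A=e_j^\top,\qquad\|w\|=O(1/L).\tag{7}$$
There are finitely many row sets, so all implied constants below are uniform in $z$ and $j$.

*Step 4: Weighted queries.* Let $z$ and $j$ be as in (7). Let $Q$ be the matrix with
$$AQ=\big[X(X^\top ZX)^{-1/2},\ r/\sqrt{f(z)}\big],$$
where $r$ and $f$ belong to $(X,y)$. Applied to any dataset, $Q$ preserves the leverages and divides the residuals by the constant $\sqrt{f(z)}$. The columns of $Z^{1/2}AQ$ are orthonormal, so
$$\|e_j^\top Q\|=\|w^\top AQ\|\le\sqrt n\,\|w\|=O(1/L).$$
Each row of $[X^{(j)},y]Q$ is thus within $O(1/L)$ of the same row of $AQ$, and its weighted Gram matrix is $I+O(1/L)$.

In these coordinates, the fitted coefficients are $O(1/L)$ and the objective is $1+O(1/L)$. Residual $i$ changes by $O(1/L)(1+\sqrt{\ell_i})$, and leverage $i$ changes by $O(1/L)(1+\ell_i)$. We have $1+\ell_i\le(n/p)\lambda_i$ and $\sum_iz_i(1+\ell_i)=h+p$. Hence the reference answer satisfies (2) for $(X^{(j)},y)$ once $L$ is large.

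Let $\beta^{(j)}$ and $r^{(j)}$ be the fit and the residuals of $(X^{(j)},y)$ at $z$. By (7),
$$\big(1+w^\top(y-V_j)\big)\,\beta_j^{(j)}=-w^\top r^{(j)}.$$
The right-hand side is at most $\sqrt n\,\|w\|\,\|y\|$ in absolute value, since $\|r^{(j)}\|_z\le\|y\|$. Thus $|\beta_j^{(j)}|\le1/2$ for large $L$. We now fix such an $L$.

*Step 5: Breakdown.* For $\omega>0$, give the design $X^{(j)}$ the responses
$$X^{(j)}e_j+\omega\,(y-X^{(j)}e_j).$$
These still differ from the clean responses only on $S_j$. All residuals are multiplied by $\omega$, and we scale the reference residuals accordingly. If the heavy rows of $z$ pin $j$, the $j$-th fitted coefficient is $1+\omega(\beta_j^{(j)}-1)$, whose modulus is at least $\omega/2-1$.

Let $M$ be the largest of the method's bounds at the $m$ clean datasets. Take $\omega>2M+2$, and choose $j$ uniformly. By Step 2, Lemma 2.3 applies with $\delta=q/m\le3q/p$. Hence $(T+1)\cdot3q/p\ge3/4$, which is the claim. ∎

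## 5. Conclusions

In this paper, we determined how much robustness can be extracted from residuals and hat values on the capped simplex. From an interior start, the preconditioned sBDCA can be broken by two outliers. Changing the use of the same diagnostics raises this number to order $n/p$. At fixed positive accuracy, additional fits contribute only logarithmically, at every dataset in general position. At any positive accuracy and for $n=O(p)$, a number of fits that does not grow with $p$ cannot guarantee a constant breakdown point, even with elemental starts.

These results concern adversarial outliers at arbitrary distance. They are consistent with the experiments of Thormann et al. (2026), whose synthetic outliers follow fixed distributions.

Two questions remain open. We have not determined the optimal dependence on $\tau$ in Theorem 3.2, and we have not proved Theorem 4.2 for $\tau=0$. Together with Proposition 4.1, the latter would show that $\Theta(p)$ exact fits are necessary and sufficient for a constant breakdown point when $n=O(p)$.

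## Appendix A. Probability Inequalities

This appendix states the published inequalities used in Section 3.

**(A1)** Let $Y$ be the sum of a sample drawn without replacement from numbers in $[0,1]$. Then $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$. This is the Chernoff bound, which applies to such samples by Hoeffding (1963, Theorem 4).

**(A2)** Let $\sigma$ have independent uniform signs, and let $0\preceq N\preceq I$. Then
$$\mathbb P\big(\sigma^\top N\sigma<\tfrac12\operatorname{tr}N\big)\le2e^{-c_0\operatorname{tr}N}$$
for an absolute constant $c_0>0$. This is the Hanson–Wright inequality combined with $\|N\|_F^2\le\operatorname{tr}N$ [cf. Rudelson and Vershynin (2013, Theorem 1.1)].

**(A3)** Let $Y_i$ be independent, centred vectors in a Euclidean space with $\|Y_i\|\le c_i$. Then, for $t>0$,
$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|^2>t\sum_ic_i^2\Big)\le2e^{-t/2}$$
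[cf. Pinelis (1994, Theorem 3.5)].

**(A4)** Let $Y_i$ be independent positive semidefinite $p\times p$ matrices with $\|Y_i\|\le R$ and $\sum_i\mathbb EY_i=\mu I_p$. Then, for $0\le t\le1$,
$$\mathbb P\Big(\big\|\textstyle\sum_iY_i-\mu I_p\big\|>t\mu\Big)\le2pe^{-t^2\mu/(3R)}$$
[cf. Tropp (2012, Theorem 1.1)].

**(A5)** For $m\ge d$ and $t>0$, the smallest singular value of a standard Gaussian $m\times d$ matrix is at least $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [cf. Davidson and Szarek (2001, Theorem II.13)].
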